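# Optimal Measurements for Multiple Support Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiple support recovery, each of $n$ unlabeled samples in $\mathbb R^d$ is supported on one of $\ell$ unknown sets of size $k$, and the sets must be found from $m\le k$ linear measurements of each sample. Ramesh, Murthy and Tyagi showed that $\tilde O(k^4\ell^4/m^4)$ samples suffice with subgaussian measurement matrices. We determine the sample complexity, up to constant factors, over *all* measurement matrices of the same average power. For $3\le m\le k$, $d\ge 2k\ell$ and every signal-to-noise ratio $\rho\in[1,\infty]$, recovering disjoint supports up to a small constant fraction of errors takes

$$\Theta\left(\frac{k\ell}{m}\left(1+\frac{\log(d/k)}{\log(1+\gamma)}\right)\right)\ \text{samples},\qquad \gamma=\left(\frac{\rho^{m-1}}{\ell^2}\right)^{1/(m+1)}.$$

The lower bound allows adaptive measurements. The upper bound uses non-adaptive measurements and a polynomial-time estimator. At a constant signal-to-noise ratio, the missing labels therefore cost a factor $\Theta(\ell^{2/(m+1)})$. When $m\gg\log(2\ell)$, we also show that arbitrarily overlapping supports are no harder than disjoint ones, and that for disjoint supports with $d\gg k$ each measurement can deliver the full Gaussian channel capacity.

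## 1 Introduction

Let $X_1,\dots,X_n$ be random vectors in $\mathbb R^d$, each supported on one of $\ell$ unknown disjoint sets $\mathcal S_1,\dots,\mathcal S_\ell$ of size $k$. We observe $Y_i=\Phi_iX_i+W_i$, where $\Phi_i$ has $m\le k$ rows and $W_i$ is Gaussian noise, possibly zero. The label of a sample, which says which set supports it, is hidden. Finding the sets is the problem of *multiple support recovery*, introduced in [1].

The problem has two difficulties. There are too few measurements to reconstruct any one sample, and the samples cannot be grouped in advance. Existing results quantify these difficulties for dense random matrices. However, the matrices are usually ours to choose, so we ask how much of the cost is unavoidable. We show that the first difficulty costs only a constant factor. The second acts as a loss in signal-to-noise ratio (SNR), and we determine this loss.

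### 1.1 Prior work

For noiseless subgaussian measurements with $(\log k\ell)^2\le m<k$, the spectral estimator of [1] misplaces a fraction $O(\varepsilon)$ of the coordinates using $\tilde O((k\ell/m)^4/\varepsilon)$ samples, where $\varepsilon\le1/\ell$. For exact recovery, the bound is $\tilde O(k^5\ell^5/m^4)$. That paper asks for necessary conditions and for a treatment of overlapping supports with general $\ell$.

For $\ell=1$, the same authors showed that $\Theta((k/m)^2\log k(d-k))$ samples are necessary and sufficient when $(\log k)^2\le m<k/2$ and the SNR is at least one [2]; see also [3]. Their lower bound is for Gaussian matrices. Our results show that this quadratic dependence on $k/m$ disappears with better matrices, at the same power and noise level.

Support recovery for a single vector is well understood [4, 5, 6], as are designs that hash its coordinates into bins [7]. Designed queries have also been studied for mixtures of sparse linear regressions [8, 9, 10] and of sparse linear classifiers [11, 12]. In those models, each query returns one measurement of one of $\ell$ *fixed* vectors. Here the amplitudes change with every sample, and the dependence on $m$ is the main question. An analogous penalty for having few distinguishable outputs occurs in sparse distribution estimation under communication constraints [13]. We know of no earlier tight bound for multiple support recovery over general measurement matrices.

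### 1.2 Contributions and Techniques

Our matrices superimpose a few strong columns, called *tags*, and many weak columns, called *probes*. A tag indicates the group of a sample, and the probes test coordinates for membership in its support. Since the amplitudes are unknown, both are read from directions alone, as in noncoherent communication [14].

The exponent $2/(m+1)$ has a simple explanation. Suppose that the SNR is one and that a fraction $p$ of the supports carry a tag. A tag can then have $1/p$ times the energy of the noise, which separates about $p^{-(m-1)/2}$ lines in $\mathbb R^m$. We need $p\ell$ lines, so $p=\ell^{-2/(m+1)}$. We place tags on a small random set of *anchor* coordinates. The idea of recovering a support through co-occurrence with an identifying coordinate appears in [11].

The matching lower bound must handle designs that exploit what they have already learned. We reveal a random half of the supports to the estimator, but not to the design. No matrix chosen by the design can single out the hidden half, so the revealed half predicts the next observation well. To make this precise, we combine Shtarkov's envelope [15] with the leave-one-out argument for Laplace's add-one estimator. A similar use of a random half appears in [16]. A separate argument with leverage scores covers noiseless measurements.

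When $m\gg\log(2\ell)$, some rows can be shared by all samples to sketch their supports, in the spirit of [17]. This gives our results on overlapping supports and on the leading constant.

### 1.3 Organization

Section 2 states the model and the results. Section 3 describes the matrices and the estimator, and Section 4 analyzes them. Section 5 proves the lower bounds, and Section 6 lists open questions. The remaining proofs and some standard inequalities are in the appendices.

### 1.4 Notation

Logarithms are natural, $h$ is the binary entropy function, and $\Delta$ denotes symmetric difference. We write $\|\cdot\|$ for the Euclidean norm and $\sin(x,y)$ for the sine of the angle between two nonzero vectors. Note that $\|w\|\le\eta\|x\|$ with $\eta<1$ implies $\sin(x+w,x)\le\eta$. Relative entropy is $D(\cdot\|\cdot)$ and total variation distance is $\mathrm{TV}$.

## 2 Problem formulation and main result

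The samples are i.i.d. from a mixture $\frac1\ell\sum_{g=1}^\ell \mathrm P^{(g)}$, where vectors drawn from $\mathrm P^{(g)}$ vanish outside $\mathcal S_g$. Each support has size $k$, and the supports are disjoint unless stated otherwise. We observe
$$Y_i=\Phi_iX_i+W_i,\qquad W_i\sim\mathcal N(0,\sigma^2I_m),$$
with independent noise vectors.

**Assumption 1.** Under $\mathrm P^{(g)}$, the entries indexed by $\mathcal S_g$ are independent $\mathcal N(0,1)$ variables.

A *design* chooses $\Phi_i\in\mathbb R^{m\times d}$ as a function of a random seed and of $Y_1,\dots,Y_{i-1}$. It is *non-adaptive* if it uses only the seed. The estimator sees the seed, which also contains any randomness the estimator uses.

**Assumption 2.** For every choice of supports, $\frac1n\sum_{i=1}^n\mathbb E\|\Phi_iX_i\|^2\le k$.

The ensembles of [1, 2, 3] have independent, zero-mean entries of variance $1/m$, and so meet this constraint with equality. Define the SNR and the *effective SNR* by
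$$\rho=\frac{k}{m\sigma^2},\qquad \gamma=\left(\frac{\rho^{m-1}}{\ell^2}\right)^{1/(m+1)}.$$
The noiseless model of [1] is the case $\rho=\gamma=\infty$. For $1\le\rho<\infty$ we have $\gamma\le\rho$ and
$$(\rho/\gamma)^{(m-1)/2}=\gamma\ell.\tag{1}$$

**Definition 1.** The loss of an estimate $(\hat{\mathcal S}_1,\dots,\hat{\mathcal S}_\ell)$ is
$$L=\frac1{k\ell}\min_\pi\sum_{g=1}^\ell|\mathcal S_g\,\Delta\,\hat{\mathcal S}_{\pi(g)}|,$$
where $\pi$ ranges over permutations of $[\ell]$. The *sample complexity* $n^*_{\rm ad}(\varepsilon)$ is the least $n$ for which some design and estimator achieve $\mathbb EL\le\varepsilon$ for all supports, under Assumptions 1 and 2. We define $n^*_{\rm na}(\varepsilon)$ in the same way with non-adaptive designs.

Markov's inequality converts a bound on $\mathbb EL$ into the criterion of [1]. In particular, $\varepsilon=\delta/(k\ell)$ gives exact recovery with probability at least $1-\delta$.

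**Theorem 1.** *Let $3\le m\le k$, $\ell\ge1$, $d\ge2k\ell$ and $1\le\rho\le\infty$. For every $\varepsilon\in(0,1/20]$, both $n^*_{\rm ad}(\varepsilon)$ and $n^*_{\rm na}(\varepsilon)$ are*
$$\Theta\left(\frac{k\ell}{m}\left(1+\frac{\log(d/k)}{\log(1+\gamma)}\right)\right),$$
*with constants depending only on $\varepsilon$. The upper bound is attained in polynomial time.*

*Remark 1.* Without noise, the sample complexity is $\Theta(k\ell/m)$. For constant $\rho$, it is
$$\Theta\left(\ell^{2/(m+1)}\cdot\frac{k\ell}{m}\log\frac dk\right).$$
If the labels were revealed, the factor $\ell^{2/(m+1)}$ would be absent, since we could apply the case $\ell=1$ to each group. This factor is $\sqrt\ell$ for $m=3$, and it is bounded precisely when $m=\Omega(\log\ell)$.

*Remark 2.* Theorem 4 below gives the dependence on $\varepsilon$ and covers the subgaussian samples of [1]. Without noise, it yields exact recovery with probability $1-\delta$ from $O(\ell(k/m+\log^2(k\ell/\delta))\log(k\ell/\delta))$ samples.

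Our next result removes the assumption of disjointness.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Suppose that $C_\varepsilon\log(2\ell)\le m\le k\le d/2$, $1\le\rho\le\infty$, and*
$$n\ge C_\varepsilon\frac{k\ell}{m}\left(1+\frac{\log(d/k)}{\log(1+\rho)}\right).$$
*Then some non-adaptive design and estimator achieve $\mathbb EL\le\varepsilon$ for all supports of size $k$, however they overlap. Moreover, the support of each individual sample can be estimated in polynomial time with expected error at most $\varepsilon k$.*

In this range, $\log(1+\gamma)$ and $\log(1+\rho)$ have the same order. The bound is therefore optimal when $d\ge2k\ell$. For disjoint supports, we can also find the leading constant.

**Theorem 3.** *Fix $\rho\in[1,\infty)$ and $\varepsilon\in(0,1/2)$. Suppose that $m\le k$, $d\ge2k\ell$, $m/\log(2\ell)\to\infty$ and $d/k\to\infty$. Then*
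$$(1-\varepsilon-o(1))\,n_0\le n^*_{\rm ad}(\varepsilon)\le n^*_{\rm na}(\varepsilon)\le(1+o(1))\,n_0,\qquad n_0=\frac{k\ell\log(d/k)}{\frac m2\log(1+\rho)}.$$

The numerator of $n_0$ is asymptotically the description length of the supports. The denominator is the capacity of $m$ uses of a Gaussian channel. We prove Theorem 1 in Section 5.3, and Theorems 2 and 3 in Appendix A.

## 3 The estimator

When $\sigma>0$, we divide $Y_i$ and $\Phi_i$ by $\sigma$. The noise then has unit variance, and the power budget becomes $m\rho$. When $\sigma=0$, the estimator can add its own noise, weak enough that $\gamma\ge d/(k\varepsilon)$. We may thus assume $\rho<\infty$ in all upper bounds.

In this section and the next, we need much less than Assumption 1. We only require, for some constant $a\in(0,1)$, that under each $\mathrm P^{(g)}$,
$$\mathbb EX_u^2\le1\quad\text{and}\quad\Pr(|X_u|\ge a,\ |X_v|\ge a)\ge a\qquad\text{for all distinct }u,v\in\mathcal S_g.\tag{2}$$
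By the Paley–Zygmund inequality, this holds for the sample model of [1], normalized to unit variance.

### 3.1 The measurement matrices

Set $K=50/a^3$ and
$$p=\min\{1,\gamma\},\quad b=\max\{1,\sqrt\gamma\},\quad J=\lfloor m/3\rfloor,\quad s=\min\{k,\lceil80\log(1/\varepsilon)\rceil\}.$$
Then $pb^2=\gamma$, $b^2\le\rho$ and $J+2\le m$. Fix mutually orthogonal three-dimensional coordinate subspaces $E_1,\dots,E_J$ of $\mathbb R^m$, which we call *blocks*.

First draw the set $\mathcal F\subset[d]$ of *anchors*, including each coordinate independently with probability $s/k$. Given $\mathcal F$, all columns of all matrices are independent. Column $v$ is the sum of the following two independent terms.

- **Tag.** If $v\in\mathcal F$, then $v$ is *tagged* with probability $\alpha=p/(8K^8s)$. It then receives $A\theta_v$, where $A=K^4\sqrt{m\rho/p}$ and $\theta_v$ is a uniform unit vector in $\mathbb R^m$.
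- **Probe.** The coordinate $v$ is *probed* with probability $\beta_v=K^{-4}(J/k+\mathbf 1\{v\in\mathcal F\}/s)$. It then receives $B\psi_v$, where $B=K^2b$ and $\psi_v$ is a uniform unit vector in a uniformly chosen block $E_{j_v}$.

Terms that are not selected are zero. Distinct columns are uncorrelated, and each entry has mean zero and variance at most
$$\frac{\rho}{8k}+\frac{(J+1)b^2}{3Jk}\le\frac\rho k.$$
In the original scale this bound is $1/m$, so Assumption 2 holds.

### 3.2 Recovering individual supports

Let $\eta=K^{-1}\sqrt{\gamma/\rho}$ and $\zeta=1/(Kb)$. For $u\in\mathcal F$ and $v\ne u$, a sample *confirms* $(u,v)$ if $u$ is tagged, $v$ is probed, and
$$\|Y\|\ge A/K,\qquad\sin(Y,\theta_u)\le\eta,\qquad\sin(\Pi Y,\Pi\psi_v)\le\zeta.\tag{3}$$
Here $\Pi$ is the orthogonal projection onto $E_{j_v}\cap\theta_u^\perp$, which is almost surely a plane. The first two tests look for the tag. The third removes the tag and looks for the probe.

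For nonempty $\mathcal C\subset\mathcal F$ and $v\notin\mathcal C$, let $T(\mathcal C,v)$ count the samples that confirm $(u,v)$ for at least one $u\in\mathcal C$. We say that $\mathcal C$ *accepts* $v$ if
$$T(\mathcal C,v)\ge\tfrac12\mu(\mathcal C,v),\qquad\text{where }\mu(\mathcal C,v)=\frac{n|\mathcal C|\alpha\beta_va}{2\ell}.$$

**Algorithm 1.**

1. Form a graph on $\mathcal F$, joining $u$ and $v$ if $\{u\}$ accepts $v$ or $\{v\}$ accepts $u$.
2. Find the connected components with at least two vertices. If there are more than $\ell$, keep any $\ell$ of them.
3. For each kept component $\mathcal C$, form the set $\mathcal C\cup\{v\notin\mathcal F:\mathcal C\text{ accepts }v\}$.
4. Truncate each set arbitrarily to size $k$ if it is larger. Add empty sets, if needed, to return $\ell$ sets.

A direct implementation takes $O(nmd^2)$ arithmetic operations. Truncation at most doubles the symmetric difference from any set of size $k$. If disjoint estimates are required, we can delete every coordinate that occurs in more than one of them, which does not increase the loss.

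## 4 Analysis of the estimator

**Theorem 4.** *Let $3\le m\le k$, $d\ge2k\ell$, $\rho\ge1$ and $\varepsilon\le1/20$, and assume (2). There is a constant $C$, depending only on $a$, such that Algorithm 1 achieves $\mathbb EL\le\varepsilon$ whenever*
$$n\ge C\ell\left(\frac km+\log^2\frac1\varepsilon\right)\Lambda,\qquad\Lambda=\log\frac1\varepsilon+\frac{\log(d/(k\varepsilon))}{\log(1+\gamma)}.$$

Write $N_g=|\mathcal F\cap\mathcal S_g|$, and call $\mathcal F$ *balanced* if $\sum_gN_g\le2s\ell$.

### 4.1 Testing a pair of coordinates: Analysis

**Lemma 5.** *Fix a balanced $\mathcal F$, an anchor $u$, and $v\ne u$. Consider one sample, conditioned on $u$ being tagged and $v$ being probed.*

1. *If no support contains both $u$ and $v$, the sample confirms $(u,v)$ with probability at most $2\zeta/\ell$.*
2. *Suppose that $u,v\in\mathcal S_g$ and $N_g\le2s$. Then, with probability at least $a/(2\ell)$, the sample confirms $(u,v)$ and $u$ is the only tagged coordinate of $\mathcal S_g$.*

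*Proof.* Let $G$ be the label of the sample.

For part 1, first consider the event $u\notin\mathcal S_G$. The column directions are independent and symmetric, so cross terms vanish and
$$\mathbb E\big[\|Y\|^2\mathbf 1\{u\notin\mathcal S_G\}\big]\le m+B^2+2s\alpha A^2+(J+2)b^2\le K^4m\rho.$$
By Markov's inequality, this event occurs together with $\|Y\|\ge A/K$ with probability at most $p/K^2$. On this event, $\theta_u$ is independent of $Y$. By Lemma 13 and (1), the second test in (3) then passes with conditional probability at most $\eta^{m-1}\le1/(\gamma\ell)$. The product of the two bounds is $1/(K^2b^2\ell)\le\zeta/\ell$.

The remaining event $u\in\mathcal S_G$ has probability at most $1/\ell$, and it implies $v\notin\mathcal S_G$. Given $Y$, $\theta_u$ and $j_v$, the direction of $\Pi\psi_v$ is then uniform in a plane. By Lemma 13, the third test passes with probability at most $\zeta$. This proves part 1.

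For part 2, condition on $G=g$. Let $V$ be the sum of the noise and all probe contributions to $Y$. Then
$$\mathbb E\|V\|^2\le m+B^2+(J+2)b^2\le K^4mb^2,\qquad\text{while }\eta A=K^3b\sqrt m.$$
We exclude four events.

- Another coordinate of $\mathcal S_g$ is tagged. This has probability at most $2s\alpha\le K^{-8}$.
- A coordinate of $\mathcal S_g\setminus\{v\}$ is probed in block $j_v$. This has probability at most $K^{-4}(J+2)/J\le3K^{-4}$.
- $\|V\|>a\eta A$. This has probability at most $(aK)^{-2}$.
- $\|\Pi W\|>aK\|\Pi\psi_v\|$. This requires $\|\Pi\psi_v\|\le K^{-1/2}$ or $\|\Pi W\|>a\sqrt K$. By Lemma 13 in dimension three and Markov's inequality, it has probability at most $1/K+2/(a^2K)$.

These probabilities sum to at most $8/(a^2K)\le a/2$. By (2), with probability at least $a/2$, none of the events occurs and $|X_u|,|X_v|\ge a$. In that case,
$$Y=AX_u\theta_u+V,\qquad\Pi Y=BX_v\Pi\psi_v+\Pi W.$$
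We have $\|V\|\le\eta A|X_u|$, which gives the second test and $\|Y\|\ge(1-\eta)aA\ge A/K$. Since $\zeta B=K$, we also have $\|\Pi W\|\le\zeta\|BX_v\Pi\psi_v\|$, which gives the third test. Finally, $\Pr(G=g)=1/\ell$. ∎

**Lemma 6.** *Fix a balanced $\mathcal F$, a nonempty $\mathcal C\subset\mathcal F$, and $v\notin\mathcal C$. Write $\mu=\mu(\mathcal C,v)$.*

1. *If $\mathcal C\cup\{v\}\subset\mathcal S_g$ and $N_g\le2s$, then $\mathcal C$ fails to accept $v$ with probability at most $e^{-\mu/8}$.*
2. *If no support contains both $v$ and an element of $\mathcal C$, then $\mathcal C$ accepts $v$ with probability at most $(2+\gamma)^{-\mu/4}$.*

*Proof.* Given $\mathcal F$, the count $T(\mathcal C,v)$ is binomial. In the first case, the events in Lemma 5(2) are disjoint for distinct $u\in\mathcal C$. The mean is thus at least $\mu$, and Lemma 12 applies.

In the second case, Lemma 5(1) bounds the mean by $4\zeta\mu/a$. By Lemma 12, the acceptance probability is at most $(8e\zeta/a)^{\mu/2}\le(2b)^{-\mu/2}$. The claim follows from $4b^2\ge2+\gamma$. ∎

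### 4.2 Proof of Theorem 4

We use Lemma 6 in two cases: when $|\mathcal C|=1$ and $v\in\mathcal F$, and when $|\mathcal C|\ge s/2$. Up to constants depending on $a$, the value of $\mu$ is at least $np/(\ell s^2)$ in the first case and $npm/(k\ell)$ in the second. Hence $\mu\ge cCp\Lambda$ in both, where $c>0$ depends only on $a$. Considering $\gamma\le1$ and $\gamma>1$ separately gives
$$p\Lambda\ge\log\frac1\varepsilon,\qquad p\Lambda\log(2+\gamma)\ge\frac12\log\frac d{k\varepsilon}.$$
For large enough $C$, the two error probabilities in Lemma 6 are therefore at most $\varepsilon^{15}$ and $(\varepsilon k/d)^{15}$, respectively.

*Step 1: The anchor graph.* Note that $s\ge3$ and $s+2\le\varepsilon^{-2}$. If $s=k$, then every $N_g$ equals $s$. Otherwise, Lemma 12 shows that $\mathcal F$ is unbalanced with probability at most $\varepsilon^{10}$, and that $N_g\notin[s/2,2s]$ with probability at most $2\varepsilon^{10}$.

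Call an edge *false* if no support contains both of its endpoints. The expected number of ordered pairs of distinct anchors is at most $(sd/k)^2$. So the probability that $\mathcal F$ is balanced and a false edge exists is at most $(sd/k)^2(\varepsilon k/d)^{15}\le\varepsilon^{11}$.

Call $g$ *good* if $\mathcal F$ is balanced, $N_g\in[s/2,2s]$, and $\mathcal F\cap\mathcal S_g$ is a clique. Otherwise call $g$ *bad*. Then $\Pr(g\text{ bad})\le3\varepsilon^{10}+4s^2\varepsilon^{15}\le4\varepsilon^{10}$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[(1+N_g)\mathbf 1\{g\text{ bad}\}\big]\le(s+2)\cdot2\varepsilon^5\le2\varepsilon^3.$$

Suppose that there is no false edge. Then $\mathcal F\cap\mathcal S_g$ is a component of size at least two for every good $g$. Every other component of size at least two lies inside a bad support. So the algorithm discards at most $\sum_{g\text{ bad}}N_g$ components. It follows that all but at most $\sum_{g\text{ bad}}(1+N_g)$ indices are good and have their anchor set kept.

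*Step 2: The remaining coordinates.* Let $Z_g$ be the number of $v\notin\mathcal F$ that $\mathcal F\cap\mathcal S_g$ wrongly accepts or wrongly rejects. The set $\mathcal F\cap\mathcal S_g$ does not depend on the samples, so Lemma 6 applies to it. For balanced $\mathcal F$ with $N_g\in[s/2,2s]$, it gives
$$\mathbb E[Z_g\mid\mathcal F]\le k\varepsilon^{15}+d(\varepsilon k/d)^{15}\le2k\varepsilon^{15}.$$
A good support whose anchor set is kept has at most $2Z_g$ errors after truncation. Any other support has at most $2k$ errors. Altogether,
$$\mathbb EL\le2(\varepsilon^{10}+\varepsilon^{11})+4\varepsilon^3+4\varepsilon^{15}\le\varepsilon.\qquad∎$$

## 5 Lower bounds

**Theorem 7.** *Under the hypotheses of Theorem 1,*
$$\text{(a)}\quad n^*_{\rm ad}(\varepsilon)\ge\frac{k\ell\log(d/k)}{48\,m\log(1+\gamma)},\qquad\qquad\text{(b)}\quad n^*_{\rm ad}(\varepsilon)\ge\frac{k\ell}{3m}.$$
*If $\ell\ge2$, then also*
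$$\text{(c)}\quad n^*_{\rm na}(\varepsilon)\ge\frac{k\ell}{4m}\log\frac1\varepsilon.$$

All three parts use the same prior. Let $q=\lfloor d/k\rfloor\ge2\ell$, and fix $k$ disjoint bins of $q$ coordinates each. Independently in each bin $j$, draw $U_{1j},\dots,U_{\ell j}$ uniformly without replacement. Set $\mathcal S_g=\{U_{g1},\dots,U_{gk}\}$ and $\mathcal S=(\mathcal S_1,\dots,\mathcal S_\ell)$.

Fix a design and an estimator with $\mathbb EL\le\varepsilon$. Let $\mathcal D_i$ consist of the seed and $Y_1,\dots,Y_i$.

### 5.1 The information in an unlabeled sample

The key lemma says that a random half of the components of a Gaussian mixture predicts the whole mixture well. For $t>0$, define
$$\nu(y)=(2\pi)^{-m/2}\,\|y\|^{-1}e^{-\|y\|^2/(2t)},\qquad M=\int_{\mathbb R^m}\nu.$$

**Lemma 8.** *Let $m\ge3$. Let $f_g$ be the density of $\mathcal N(0,\Sigma_g)$, where $\Sigma_g\succeq I_m$, and let $f=\frac1\ell\sum_gf_g$. For a uniformly random subset $R\subset[\ell]$, define the density*
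$$Q_R=\frac{\nu+\sum_{g\in R}f_g}{M+|R|}.$$
*Then*
$$\mathbb E_RD(f\|Q_R)\le\log\left(1+\frac{2t^{(m-1)/2}}\ell\right)+\frac1{2t}\int\|y\|^2f(y)\,dy.$$

*Proof.* For a standard Gaussian vector $\xi\in\mathbb R^m$, we have $\mathbb E\|\xi\|^{-2}=1/(m-2)\le1$. Hence $M=t^{(m-1)/2}\,\mathbb E\|\xi\|^{-1}\le t^{(m-1)/2}$.

Fix $y\ne0$ and put $w=e^{\|y\|^2/(2t)}\ge1$. Let $\lambda$ be the largest eigenvalue of $\Sigma_g$. Since $\det\Sigma_g\ge\lambda$ and $xe^{-x^2/2}\le1$,
$$f_g(y)\le(2\pi)^{-m/2}\lambda^{-1/2}e^{-\|y\|^2/(2\lambda)}\le(2\pi)^{-m/2}\|y\|^{-1}=w\,\nu(y).$$
Write $f_R=\sum_{g\in R}f_g$, and suppress the argument $y$. The last display gives $w(\nu+f_R)\ge f_{R\cup\{g\}}$ for every $g$. Also, $R\cup\{g\}$ has the law of $R$ conditioned on $g\in R$. Therefore
$$\mathbb E_R\frac{\frac12\sum_gf_g}{\nu+f_R}\le\frac w2\sum_g\mathbb E_R\frac{f_g}{f_{R\cup\{g\}}}=w\,\mathbb E_R\sum_{g\in R}\frac{f_g}{f_R}\le w.$$
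Now write
$$\log\frac f{Q_R}=\log\frac{2(M+|R|)}\ell+\log\frac{\frac12\sum_gf_g}{\nu+f_R}.$$
By Jensen's inequality, the expectation over $R$ is at most $\log(1+2M/\ell)+\|y\|^2/(2t)$. Integrating against $f$ completes the proof. ∎

*Proof of Theorem 7(a).* We may assume $\rho<\infty$. Draw $R$ independently of everything else, and let $\mathcal S_R=(\mathcal S_g)_{g\in R}$. We bound the mutual information $\mathsf I=I(\mathcal S;\mathcal D_n\mid R,\mathcal S_R)$ from both sides.

*Step 1: The information obtained.* Given $(\mathcal S,\mathcal D_{i-1},R)$, the observation $Y_i$ has a mixture density $f^{(i)}$ as in Lemma 8. Its covariances are $\Sigma_g=I_m+(\Phi_i)_{\mathcal S_g}(\Phi_i)_{\mathcal S_g}^\top$. The corresponding density $Q_R^{(i)}$ depends only on $(\mathcal D_{i-1},R,\mathcal S_R)$. The chain rule and the variational formula for mutual information thus give
$$\mathsf I=\sum_{i=1}^nI(\mathcal S;Y_i\mid\mathcal D_{i-1},R,\mathcal S_R)\le\sum_{i=1}^n\mathbb E\,D(f^{(i)}\|Q_R^{(i)}).$$
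The set $R$ is independent of $(\mathcal S,\Phi_i)$, even for an adaptive design. We can therefore apply Lemma 8 conditionally on this pair. Since $\frac1n\sum_i\mathbb E\|Y_i\|^2\le m(1+\rho)\le2m\rho$, we obtain
$$\frac{\mathsf I}{n}\le\log\left(1+\frac{2t^{(m-1)/2}}\ell\right)+\frac{m\rho}t.$$
If $\gamma\le1$, take $t=\rho/\gamma$. By (1), the right side is at most $(m+2)\gamma$. If $\gamma>1$, take $t=\rho$. The right side is then at most $\log3+\frac{m+1}2\log\gamma+m$. In both cases,
$$\mathsf I\le3nm\log(1+\gamma).\tag{4}$$

*Step 2: The information required.* Let $q'=q-\ell+1\ge\ell$. For each fixed value of $R$,
$$H(\mathcal S\mid\mathcal S_R)\ge(\ell-|R|)\,k\log q'.$$
Let $\pi$ be an optimal permutation in the definition of $L$. Guess $U_{gj}$ to be the first element of $\hat{\mathcal S}_{\pi(g)}$ in bin $j$, with an arbitrary guess if there is none. Let $e_{gj}$ be the error probability of this guess. A wrong guess implies that $\mathcal S_g\Delta\hat{\mathcal S}_{\pi(g)}$ meets bin $j$, so the $e_{gj}$ have average at most $\varepsilon$. Each $\pi(g)$ has entropy at most $\log\ell$. By Fano's inequality,
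$$H(\mathcal S\mid\mathcal S_R,\mathcal D_n)\le\sum_{g\notin R}\Big(\log\ell+\sum_{j=1}^k\big(h(e_{gj})+e_{gj}\log q\big)\Big).$$
Subtracting, averaging over $R$, and using the concavity of $h$ gives
$$\mathsf I\ge\frac{k\ell}2\left[\Big(1-\frac1k\Big)\log q'-h(\varepsilon)-\varepsilon\log q\right].\tag{5}$$
We have $q'\ge q/2+1\ge\sqrt{2q}$, $k\ge3$ and $h(1/20)<\frac13\log2$. The bracket is therefore at least $\frac14\log q\ge\frac18\log(d/k)$. Comparing with (4) proves (a). ∎

### 5.2 Bounds that hold without noise

**Lemma 9.** *Fix $\sigma\ge0$, a matrix $\Phi$, and a support $\mathcal S_g$. There are numbers $\tau_u\ge0$ with $\sum_{u\in\mathcal S_g}\tau_u\le m$ such that deleting $u$ from $\mathcal S_g$ changes the law of $Y$, given the label $g$, by at most $\tau_u$ in total variation.*

*Proof.* Write $Y=\Gamma\xi$, where $\Gamma=[\Phi_{\mathcal S_g}\ \ \sigma I_m]$ and $\xi$ is standard Gaussian. Let $P$ be the projection onto the row space of $\Gamma$, and set $\tau_u=\|Pe_u\|^2$. These leverage scores sum to at most $\operatorname{tr}P\le m$.

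The observation is a function of $P\xi$. Deleting $u$ sets $\xi_u$ to zero, which changes the covariance of $P\xi$ from $P$ to $P-(Pe_u)(Pe_u)^\top$. This changes the variance in one direction from $1$ to $1-\tau_u$, and leaves the independent orthogonal component unchanged. For $\tau<1$, the density of $\mathcal N(0,1)$ is everywhere at least $\sqrt{1-\tau}$ times that of $\mathcal N(0,1-\tau)$. So the total variation distance is at most $1-\sqrt{1-\tau_u}\le\tau_u$. The case $\tau_u=1$ is trivial. ∎

*Proof of Theorem 7(b) and (c).* Choose $U$ uniformly from $\bigcup_g\mathcal S_g$. Obtain $\mathcal S'$ by replacing $U$ with a uniformly chosen unused coordinate $U'$ in the same bin. The pairs $(\mathcal S,U)$ and $(\mathcal S',U')$ are exchangeable. Deleting $U$ from $\mathcal S$, or $U'$ from $\mathcal S'$, gives the same tuple $\mathcal S^-$.

Let $\mathbb P_{\mathcal S}$ be the law of $\mathcal D_n$ under $\mathcal S$, and let $\hat{\mathcal S}_{\rm un}$ be the union of the estimates. Given $\mathcal S'$, the coordinate $U$ is uniform over $k(q-\ell)\ge k\ell$ unused coordinates. Hence
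$$\mathbb E\big[\mathbb P_{\mathcal S}(U\notin\hat{\mathcal S}_{\rm un})+\mathbb P_{\mathcal S'}(U\in\hat{\mathcal S}_{\rm un})\big]\le\mathbb EL\le\varepsilon,$$
and so
$$\mathbb E\,\mathrm{TV}(\mathbb P_{\mathcal S},\mathbb P_{\mathcal S'})\ge1-\varepsilon.\tag{6}$$

Let $\tau_{iu}$ be the scores of Lemma 9 for $\Phi_i$ and $\mathcal S$. Couple the experiments under $\mathcal S$ and $\mathcal S^-$ until their observations first differ. The affected label has probability $1/\ell$, so
$$\mathrm{TV}(\mathbb P_{\mathcal S},\mathbb P_{\mathcal S^-})\le\frac1\ell\sum_{i=1}^n\mathbb E_{\mathbb P_{\mathcal S}}[\tau_{iU}].$$
The average of the right side over $U$ is at most $nm/(k\ell)$. The same holds for $\mathcal S'$. By (6) and the triangle inequality, $2nm/(k\ell)\ge1-\varepsilon$, which proves (b).

For (c), condition on the seed, so that the observations are independent. Let $\tau'_{iu}$ be the scores for $\mathcal S'$. The laws of $Y_i$ under $\mathcal S$ and $\mathcal S'$ are at total variation distance
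$$\delta_i\le\frac1\ell\min\{1,\tau_{iU}+\tau'_{iU'}\}\le\frac12.$$
Independent couplings make all observations agree with probability $\prod_i(1-\delta_i)\ge e^{-2\sum_i\delta_i}$. By (6) and Jensen's inequality, $\varepsilon\ge e^{-4nm/(k\ell)}$. ∎

### 5.3 Proof of Theorem 1

For fixed $\varepsilon$, we have $k/m+\log^2(1/\varepsilon)=O(k/m)$ and $\log(d/(k\varepsilon))=O(\log(d/k))$. Theorem 4 therefore gives the upper bound on $n^*_{\rm na}$. Averaging parts (a) and (b) of Theorem 7 gives the lower bound on $n^*_{\rm ad}$. Since $n^*_{\rm ad}\le n^*_{\rm na}$, the theorem follows. ∎

## 6 Discussion

Our matrices obey the same bound on second moments as the ensembles of [1], but their entries are dependent and occasionally large. The lower bounds apply to those ensembles as well, although we do not claim that they are tight there. It would be useful to know how a bound on the peak amplitude changes the effective SNR.

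We have not determined the sample complexity for $m\le2$ or $\rho<1$. Our results on overlapping supports concern approximate recovery with $m=\Omega(\log\ell)$. Finally, the decoder for Theorem 3 uses exhaustive search, as does the step that turns the per-sample estimates of Theorem 2 into exactly $\ell$ sets. Reaching capacity in polynomial time remains open.

## Appendix A. Remaining proofs from Section 2

Throughout, Assumption 1 holds, the noise has unit variance, and $\delta\in(0,1/100)$ is a small constant. Let $\mathcal Z_i$ be the support of $X_i$. Call $X_i$ *typical* if at most $2\delta k$ of its nonzero entries have magnitude at most $\delta$. By Lemma 12, this fails with probability at most $e^{-\delta k/3}$.

### A.1 Pooling the samples

**Lemma 10.** *There is a constant $C_\delta$ with the following property. Let $C_\delta\log(2\ell)\le m_0\le k$, $n\ge C_\delta\ell$, and $w=\lfloor(1-\delta)n/\ell\rfloor$. The supports may overlap. Using $m_0$ rows shared by all samples, with independent zero-mean entries of variance $1/k$, one can compute in polynomial time sets $\mathcal P_1,\dots,\mathcal P_n\subset[n]$ of size $w$ such that the following holds for each $i$. With probability at least $1-2\delta$, all but at most $\delta w$ indices $j\in\mathcal P_i$ have $X_j$ typical and $|\mathcal Z_i\Delta\mathcal Z_j|\le22\delta k$.*

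*Proof.* Let $\beta=\delta^5/48$. Each entry is $\pm\beta^{-1/2}$, with a fair sign, with probability $\beta/k$, and is zero otherwise. For each measurement, record a bit saying whether its magnitude exceeds $\delta\beta^{-1/2}/2$. Put $D_{ij}=|\mathcal Z_i\Delta\mathcal Z_j|/k$. Let $\hat D_{ij}$ be the number of rows in which the bits of samples $i$ and $j$ differ, divided by $\beta m_0$.

Condition on typical $X_i$ and $X_j$. For a given row, we exclude three events.

- The row meets $\mathcal Z_i\cup\mathcal Z_j$ at least twice. This has probability at most $2\beta^2$.
- It meets a nonzero entry of magnitude at most $\delta$ in either sample. This has probability at most $4\delta\beta$.
- One of the two noise values exceeds the threshold in magnitude. By the fourth moment bound, this has probability at most $2\delta\beta$.

Outside these events, the two bits differ exactly when the row meets $\mathcal Z_i\Delta\mathcal Z_j$. The probability of the latter event lies in $[\beta D_{ij}-2\beta^2,\beta D_{ij}]$. So the bits differ with probability within $10\delta\beta$ of $\beta D_{ij}$, independently across rows.

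Fix $i$, and call $j\ne i$ *reliable* if $X_j$ is typical and $|\hat D_{ij}-D_{ij}|\le11\delta$. By Hoeffding's inequality, for large $C_\delta$, the index $j$ is unreliable with probability at most
$$2e^{-2m_0\beta^2\delta^2}+2e^{-\delta k/3}\le\frac{\delta^2}{4\ell}.$$
With probability at least $1-\delta$, there are thus at most $\delta n/(4\ell)\le\delta w$ unreliable indices. Also, with probability at least $1-\delta$, at least $(1-\delta/2)n/\ell$ other samples share the label of sample $i$.

On both events, at least $w$ indices $j\neq i$ satisfy $\hat D_{ij}\le11\delta$. Let $\mathcal P_i$ consist of the $w$ indices $j\ne i$ with the smallest $\hat D_{ij}$. Each reliable member then has $D_{ij}\le22\delta$. ∎

**Lemma 11.** *From estimates satisfying $\mathbb E|\hat{\mathcal Z}_i\Delta\mathcal Z_i|\le\xi k$ for all $i$, one can form an estimate of the supports with $\mathbb EL\le2\xi+2\sqrt{\ell/n}$.*

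*Proof.* Compare distributions on sets by the transportation distance with cost $|\cdot\Delta\cdot|$. Choose the $\ell$-tuple of $k$-sets whose uniform distribution is closest to the empirical distribution of the $\hat{\mathcal Z}_i$.

The empirical distribution of the labels has expected total variation distance at most $\frac12\sqrt{\ell/n}$ from uniform. So the true tuple is at expected distance at most $\xi k+k\sqrt{\ell/n}$ from the empirical distribution of the $\hat{\mathcal Z}_i$. By Birkhoff's theorem, the distance between the chosen tuple and the true tuple is $kL$. The triangle inequality completes the proof. ∎

### A.2 Proof of Theorem 2

Use $m_0=\lfloor m/2\rfloor$ rows for Lemma 10. From the other rows, form $J=\lfloor m/4\rfloor$ blocks of two rows each. Set $K=10/\delta$. Independently for each sample, probe each coordinate $v$ with probability $\beta'=J/(K^4k)$. A probed column is $K^2\sqrt\rho\,\psi_v$, where $\psi_v$ is a uniform unit vector in a uniformly chosen block. All entries have variance at most $\rho/k$, so Assumption 2 holds.

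Sample $j$ *confirms* $v$ if $v$ is probed and the restriction $y$ of $Y_j$ to its block satisfies $\sin(y,\psi_v)\le\zeta$, where now $\zeta=1/(K\sqrt\rho)$. Let $\mu=w\beta'$. Let $\hat{\mathcal Z}_i$ consist of the coordinates confirmed by at least $\mu/8$ members of $\mathcal P_i$, truncated to size at most $k$.

Condition on the samples and on the outputs of the shared rows. Confirmations of $v$ are then independent across samples, and each has probability at most $\beta'$. If $v\notin\mathcal Z_j$, the probability is at most $\beta'\zeta$, by Lemma 13. If $|X_{jv}|>\delta$, it is at least $\beta'/2$. Indeed, a probe of $v$ then succeeds unless another coordinate of $\mathcal Z_j$ is probed in its block, or the noise in that block has norm above $10$. These events have probability at most $K^{-4}$ and $1/50$.

Suppose that the event of Lemma 10 holds for $i$. Let $\phi_v$ be the fraction of $j\in\mathcal P_i$ with $v\in\mathcal Z_j$, and let $\phi_v'$ be the fraction with $|X_{jv}|>\delta$. Then
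$$\sum_{v\notin\mathcal Z_i}\phi_v\le23\delta k,\qquad\sum_{v\in\mathcal Z_i}(1-\phi'_v)\le25\delta k.$$
All but at most $50\delta k$ elements of $\mathcal Z_i$ have $\phi_v'\ge1/2$. By Lemma 12, each of these misses the threshold with probability at most $e^{-\mu/32}$.

For $v\notin\mathcal Z_i$ to reach the threshold, at least $\mu/16$ confirmations must come from samples containing $v$, or from samples not containing $v$. The first event has probability at most $16\phi_v$, by Markov's inequality. By Lemma 12, the second has probability at most $(16e\zeta)^{\mu/16}\le(1+\rho)^{-\mu/32}$.

The expected error before truncation is therefore at most
$$418\,\delta k+ke^{-\mu/32}+d(1+\rho)^{-\mu/32}.$$
We have $\mu\ge c_\delta nm/(k\ell)$ for a constant $c_\delta>0$. So the last two terms are at most $\delta k$ each when $C_\varepsilon$ is large enough. Allowing for truncation and for the failure of pooling gives $\mathbb E|\hat{\mathcal Z}_i\Delta\mathcal Z_i|\le844\,\delta k$. Take $\delta=\varepsilon/4000$ and apply Lemma 11. ∎

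### A.3 Proof of Theorem 3

*Lower bound.* Repeat the derivation of (5) with $R=\emptyset$. This gives
$$I(\mathcal S;\mathcal D_n)\ge(1-\varepsilon-o(1))\,k\ell\log(d/k).$$
The Gaussian maximum entropy bound gives $I(\mathcal S;Y_i\mid\mathcal D_{i-1})\le\frac m2\log(\mathbb E\|Y_i\|^2/m)$. By concavity, $I(\mathcal S;\mathcal D_n)\le\frac{nm}2\log(1+\rho)$, and the lower bound follows.

*Upper bound.* We combine pooling with a nearest-subspace decoder of the kind used in [4, 6]. Fix $\kappa>0$, let $n=\lceil(1+\kappa)n_0\rceil$, and take $\delta$ small in terms of $\kappa$, $\varepsilon$ and $\rho$. Below, $o_\delta(1)$ tends to zero with $\delta$, uniformly in $m,k,\ell,d$.

Use $m_0=\lceil\delta m\rceil$ rows for Lemma 10, and let $r=m-m_0$. Then $w,r\to\infty$, and eventually
$$\frac{wr}2\log(1+\rho)\ge(1-3\delta)(1+\kappa)\,k\log(d/k).\tag{7}$$
In the remaining $r$ rows, make each coordinate *active* with probability $\delta r/k$, independently for each sample. Active columns have independent $\mathcal N(0,\rho/(\delta r))$ entries, and the other columns are zero. Assumption 2 again holds.

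Using these rows only, let $e_j(\mathcal A)$ be the squared distance from $Y_j$ to the span of the columns indexed by $\mathcal A$. Say that $\mathcal A$ *fits* sample $j$ if it has at most $2\delta r$ active coordinates and $e_j(\mathcal A)\le(1+\delta)r$. Let $\hat{\mathcal Z}_i$ be any $k$-set that fits at least $(1-2\delta)w$ members of $\mathcal P_i$, or an arbitrary $k$-set if there is none.

Fix $i$, write $\mathcal Z=\mathcal Z_i$, and let $\mathcal I$ index the samples with support $\mathcal Z$. With probability $1-o(1)$, we have $|\mathcal I|\le2w$ and $\mathcal Z$ fits all but $\delta w$ members of $\mathcal I$. The supports are disjoint, so on the event of Lemma 10, all but $\delta w$ members of $\mathcal P_i$ lie in $\mathcal I$. On these events, $\mathcal Z$ is a valid choice, and $\hat{\mathcal Z}_i$ fits at least $(1-3\delta)w$ members of $\mathcal I$.

Now condition only on the labels, with $|\mathcal I|\le2w$. We show that, with probability $1-o(1)$, no $k$-set $\mathcal A$ with $x:=|\mathcal Z\setminus\mathcal A|/k\ge\varepsilon/8$ fits this many members of $\mathcal I$.

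*Step 1: Omitted coordinates leave a large residual.* Call $j\in\mathcal I$ *weak* for $\mathcal A$ if
$$e_j(\mathcal A\cap\mathcal Z)<(1-4\delta)\,r(1+x\rho).$$
By Lemma 12, the following two statements hold except with probability exponentially small in $r$. At most $2\delta r$ coordinates of $\mathcal Z$ are active. The sum of $X_{ju}^2$ over active $u\in\mathcal Z\setminus\mathcal A$ is at least $(1-\delta)x\delta r$. In that case, $e_j(\mathcal A\cap\mathcal Z)$ is at least $(1-\delta)(1+x\rho)$ times a chi-squared variable with at least $(1-2\delta)r$ degrees of freedom. Thus $j$ is weak with probability at most $e^{-cr}$, where $c=c(\delta,\varepsilon)>0$.

Weakness depends on $\mathcal A$ only through $\mathcal A\cap\mathcal Z$. The probability that some $\mathcal A$ has at least $\delta w$ weak samples is therefore at most $2^k2^{2w}e^{-c\delta rw}$. This is $o(1)$, since $r\to\infty$ and $rw/k\to\infty$.

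*Step 2: Incorrect coordinates rarely explain the residual.* To fit a sample that is not weak, $\mathcal A$ must satisfy
$$\frac{e_j(\mathcal A)}{e_j(\mathcal A\cap\mathcal Z)}\le z:=\frac{1+\delta}{(1-4\delta)(1+x\rho)}<1.$$
Condition on $Y_j$, the columns in $\mathcal Z$, and the set of active coordinates. Let $r_1$ and $r_2$ be the numbers of active coordinates in $\mathcal A\cap\mathcal Z$ and $\mathcal A\setminus\mathcal Z$. A fit requires $r_1+r_2\le2\delta r$ and $r_2\ge1$. After the first $r_1$ columns are projected out, the others span a uniformly random $r_2$-dimensional subspace of a space of dimension $r-r_1$. By Lemma 14, the probability of a fit is at most
$$z^{(1-2\delta)r/2}e^{rh(2\delta)/2}\le\exp\Big(-\frac r2\big[x\log(1+\rho)-o_\delta(1)\big]\Big).$$
Here we used $\log(1+x\rho)\ge x\log(1+\rho)$.

For a given $x$, there are at most $2^k\binom d{xk}\le(2e)^k(d/k)^{xk}$ sets $\mathcal A$. The probability that one of them fits $(1-4\delta)w$ members of $\mathcal I$ that are not weak is at most
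$$(2e)^k(d/k)^{xk}\,2^{2w}\exp\Big(-(1-4\delta)\frac{wr}2\big[x\log(1+\rho)-o_\delta(1)\big]\Big).$$
By (7), for small $\delta$ this is eventually at most $(d/k)^{-\kappa\varepsilon k/16}$. The sum over the at most $k$ values of $x$ is $o(1)$.

Together, the two steps give $\mathbb E|\hat{\mathcal Z}_i\Delta\mathcal Z_i|\le(\varepsilon/4+4\delta+o(1))k$. By Lemma 11, eventually $\mathbb EL\le\varepsilon$. Since $\kappa>0$ was arbitrary, the theorem follows. ∎

## Appendix B. Useful lemmas

**Lemma 12** (Chernoff bounds). *Let $T$ be a sum of independent Bernoulli variables.*

- *If $\mathbb ET\ge\mu$, then $\Pr(T\le\mu/2)\le e^{-\mu/8}$.*
- *If $\mathbb ET\le\mu$, then $\Pr(T\ge2\mu)\le e^{-\mu/3}$, and $\Pr(T\ge x)\le(e\mu/x)^x$ for all $x>0$.*

*If $T$ is a sum of independent nonnegative variables $\xi_j$, then $\Pr(T\le\mathbb ET-x)\le\exp(-x^2/(2\sum_j\mathbb E\xi_j^2))$ for all $x>0$.*

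**Lemma 13.** *Let $\theta$ be a uniform unit vector in $\mathbb R^r$, where $r\ge2$. For $y\ne0$ and $0<\eta\le1$, we have $\Pr(\sin(y,\theta)\le\eta)\le\eta^{r-1}$.*

*Proof.* The squared sine has density proportional to $x^{(r-3)/2}(1-x)^{-1/2}$ on $(0,1)$. Substitute $x=\eta^2z$ in the integral over $(0,\eta^2)$, and use $(1-\eta^2z)^{-1/2}\le(1-z)^{-1/2}$. ∎

**Lemma 14.** *Let $1\le v<N$. Let $\xi$ be the squared distance from a fixed unit vector in $\mathbb R^N$ to a uniformly random $v$-dimensional subspace. Then, for all $z>0$,*
$$\Pr(\xi\le z)\le z^{(N-v)/2}e^{Nh(v/N)/2}.$$

*Proof.* Put $u=N-v$. The right side equals $(zN/u)^{u/2}(N/v)^{v/2}$, which is at least one if $z\ge u/N$. For $z<u/N$, Lemma 2.2 of [18] gives the stronger bound $(zN/u)^{u/2}((1-z)N/v)^{v/2}$. ∎
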